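# When Is the Sign of the Polar Factor a Descent Direction? A Sharp Threshold at Aspect Ratio π − 2

Claude

*Autonomous unpublished manuscript*

## Abstract

The OLion optimizer steps along $\operatorname{sign}(Q)$, where $Q$ is the polar factor of the gradient. All gradients with the same polar factor receive the same step. We ask whether, for a typical $Q$, that step is a descent direction for all of them.

For a Haar-distributed $d_1\times d_2$ polar factor of rank $r$, the answer in high dimension is yes if $d_1d_2/r^2>\pi-2$ and no if $d_1d_2/r^2<\pi-2$. Full-rank square matrices fall on the wrong side. More generally, we determine the asymptotic worst-case descent for an arbitrary deterministic left singular subspace and a large class of entrywise quantizers. Below the threshold, no subspace with row norms bounded away from zero escapes ascent. Row scales and a small dead zone restore descent for every subspace. The proof is a sharp barrier argument for dependent rank-two updates.

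## 1 Introduction

Muon [2] replaces a gradient $G$ by its polar factor $Q=\mathcal O(G)$. This always gives descent, since $\langle G,Q\rangle=\|G\|_*$. The entrywise sign of $G$ also always gives descent. Wang, Shen and Zhang [1] compose the two maps in OLion, whose direction is $\operatorname{sign}(Q)$.

The composition inherits neither guarantee. The analysis in [1] assumes a condition on the singular vectors, called diagonal isotropy, together with control of the spread of the singular values. Some assumption is needed, because there is a $4\times4$ gradient on which the step ascends [4].

The step itself sees only $Q$, which records neither the singular values nor the individual singular vectors. This suggests a question about $Q$ alone. *Does a typical polar factor give descent for every gradient that produces it?*

**Contributions.** We answer this question in three steps.

1. We find the asymptotic worst-case descent when only the right singular frame is random (Theorem 4.2). The left frame may have correlated, repeated or unequal rows.
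2. We locate a sharp transition at $d_1d_2/r^2=\pi-2$ in the random model of [1]. Below it, structured left frames do no better than random ones (Theorem 4.3).
3. We show that a row-scaled quantizer works for all shapes and left frames if its squared Gaussian correlation exceeds $2/3$, and that this constant is sharp (Theorem 4.4). The sign has $2/\pi\approx0.637$.

## 2 Related Work

### 2.1 Signs of orthogonal matrices

**Optimization.** The direction $\operatorname{sign}(\mathcal O(G))$ is used in OLion [1] and SignMuon [3]. Smirnova and Kravatskiy [4] construct an ascent gradient and show that the method diverges on the corresponding linear objective. Their example does not indicate how common such polar factors are.

**Almost Hadamard matrices.** Banica, Collins and Schlenker [5] characterize local maximizers of the entrywise $\ell_1$ norm on the orthogonal group through positivity of $\operatorname{sign}(Q)Q^\top$. In the square case, we study the symmetric part of this matrix at a typical point.

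### 2.2 Random matrices

**Entrywise nonlinearities.** Speicher and Wendel [6] show that an entrywise function acts on the limiting eigenvalue distribution of a symmetric invariant matrix like a rescaling plus independent Gaussian noise. See [7] for extensions. That principle suggests the constant $\pi-2$, but a limiting distribution does not control the smallest eigenvalue. Related nonlinear models built from independent vectors are treated in [8, 9].

**Extreme eigenvalues.** Our variational formula has the form of Lehner's formula for free semicircular operators [10]. Such operators describe the spectral edges of many Gaussian matrices [11] and of sums of small independent matrices [12].

**Barrier methods.** We build on the barrier method of Batson, Spielman and Srivastava [13], randomized in [14] and made asymptotically sharp by Chafaï and Tikhomirov [15]. The idea of extra regularizing shifts comes from [15]. Following a path along which the resolvent is nearly a martingale is the method of characteristics, as in [16].

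**Positioning of this work.** Our summands are dependent and have norm of order one. Chafaï and Tikhomirov ask whether their method extends to indefinite rank-two updates and to non-white covariances, and both features occur here. For general left frames, replacing the quantization error by i.i.d. noise gives the wrong answer (Section 5).

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A scalar added to a matrix means that multiple of $I$. Limits of random quantities are in probability, and "whp" means with probability tending to one.

Let $Q=UV^\top$, where $U\in\mathbb R^{d_1\times r}$ and $V\in\mathbb R^{d_2\times r}$ have orthonormal columns. Let $u_i$ be the rows of $U$, and put
$$\ell_i=|u_i|,\qquad \hat u_i=u_i/\ell_i,\qquad t_{ij}=\langle\hat u_i,\hat u_j\rangle .$$
Zero rows play no role and are deleted.

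**The descent margin.** The gradients with polar factor $Q$ are the matrices $G=UPV^\top$ with $P\succ0$. They satisfy $\|G\|_*=\operatorname{tr}P$. Hence, for any direction $D$,
$$\mu(Q,D):=\inf_{\mathcal O(G)=Q}\frac{\langle G,D\rangle}{\|G\|_*}=\tfrac12\lambda_{\min}\big(U^\top DV+V^\top D^\top U\big).\tag{1}$$
If $\mu>0$, a small step along $-D$ descends for all these gradients. If $\mu<0$, it ascends for some of them.

**Quantizers.** A *quantizer* $\varphi$ is an odd function that is the sum of a Lipschitz function and a step function with finitely many jumps. Let $g,g_t$ be standard Gaussians with correlation $t$. Define
$$a=\mathbb E\,g\varphi(g),\qquad h(x)=\varphi(x)-ax,\qquad b^2=\mathbb E\,h(g)^2,\qquad K(t)=\mathbb E\,h(g)h(g_t).$$
We assume $a>0$. For the sign, the classical arcsine law gives
$$a^2=\tfrac2\pi,\qquad b^2=1-\tfrac2\pi,\qquad K(t)=\tfrac2\pi(\arcsin t-t),\qquad \frac{2b^2}{a^2}=\pi-2.$$

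Given deterministic row scales $s_i>0$, we consider the direction
$$D_{ik}=s_i\,\varphi\big(\sqrt{d_2}\,Q_{ik}/\ell_i\big).\tag{2}$$
Note that $\ell_i$ is also the norm of row $i$ of $Q$. OLion is the case $\varphi=\operatorname{sign}$, $s_i=1$.

## 4 Descent Analysis

### 4.1 The margin for an arbitrary left frame

**Assumption 4.1 (One random side).** The matrix $U$ is deterministic and $V$ is Haar distributed. We let $d_2\to\infty$, with $d_1$ at most a fixed power of $d_2$.

**Auxiliary quantities.** Define
$$M=\sum_i s_i\ell_i\,\hat u_i\hat u_i^\top,\qquad \Gamma=\sum_{i,j}s_is_jK(t_{ij})\,u_iu_j^\top,$$
$$\Lambda=\sup_{R\succ0}\ \lambda_{\min}\Big(aM-\frac{R^{-1}}2-\frac{\operatorname{tr}(R\Gamma)\,I+\operatorname{tr}(R)\,\Gamma}{2d_2}\Big).\tag{3}$$
The matrix $aM$ comes from the linear part of the quantizer. The matrix $\Gamma$ is the covariance of the remainder, seen from the range of $U$.

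**Theorem 4.2 (Asymptotic margin).** *Under Assumption 4.1, for every fixed quantizer, the direction (2) satisfies*
$$\frac{\mu(Q,D)}{\sqrt{d_2}}=\Lambda+o(\|M\|).$$

All proofs are in the appendices.

### 4.2 The threshold for OLion

We normalize by $\bar\mu=\sqrt{2d_2/\pi}\;r^{-1}\sum_i\ell_i$, which is asymptotic to $\mathbb E\|Q\|_1/r$.

**Theorem 4.3 (The $\pi-2$ threshold).** *Let $V$ be Haar distributed, $d_2\to\infty$, and $d_1d_2/r^2\to\gamma\in[1,\infty)$.*

*(a) If $U$ is Haar distributed and independent of $V$, then*
$$\frac{\mu(Q,\operatorname{sign}Q)}{\bar\mu}\longrightarrow1-\sqrt{\frac{\pi-2}{\gamma}}.$$

*(b) If $\gamma<\pi-2$, then for every deterministic sequence $U$ with $\|M\|=O(1)$,*
$$\frac{\mu(Q,\operatorname{sign}Q)}{\bar\mu}\le1-\sqrt{\frac{\pi-2}{\gamma}}+o(1).$$
*In particular, the margin is negative whp. The condition on $M$ holds whenever the $\ell_i$ are bounded away from zero.*

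**Discussion and interpretation.** The descent bound of [1] reads
$$\langle G,\operatorname{sign}Q\rangle\ge(1-\varepsilon\rho)\,\frac{\|Q\|_1}{r}\,\|G\|_*,$$
where $\varepsilon$ measures diagonal isotropy and $\rho$ measures the spread of the singular values. For most $Q$, part (a) replaces $1-\varepsilon\rho$ by an optimal constant, with no condition on $G$ beyond its polar factor.

Below the threshold, most polar factors admit an ascent gradient. This is consistent with [1]: testing diagonal isotropy in the sampled bases covers only diagonal $P$ in (1).

### 4.3 A repair for all shapes

**Theorem 4.4 (Row-scaled quantizers).** *Under Assumption 4.1, take $s_i=\ell_i$. For every sequence $U$,*
$$\frac{\mu(Q,D)}{a\sqrt{d_2}}\ge1-\sqrt{\frac{2b^2}{a^2}\cdot\frac r{d_2}}-o(1),$$
*with asymptotic equality when $U=I_r$.*

*Thus, if $a^2/\mathbb E\varphi(g)^2>2/3$, the margin is positive whp for every shape and every $U$. If this ratio is below $2/3$, the margin is negative whp for full-rank square matrices.*

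For the ternary quantizer $\varphi(x)=\operatorname{sign}(x)\mathbf 1\{|x|>0.1\}$, the ratio is about $0.685$. So, with row scales, it suffices to set about 8% of the entries to zero.

## 5 Examples

**Random frames.** For full rank and $d_1\ge d_2$, Theorem 4.3(a) gives the following limits.

| $d_1/d_2$ | $1$ | $\pi-2$ | $3$ | $4$ |
|---|---|---|---|---|
| limit of $\mu/\bar\mu$ | $-0.068$ | $0$ | $0.383$ | $0.466$ |

**Correlated rows.** Suppose $M=\alpha I$ and $\Gamma=\beta I$. Taking the trace in (3) shows that scalar $R$ is optimal, so
$$\Lambda=a\alpha-\sqrt{2\beta r/d_2}.\tag{4}$$
For OLion with equal row norms and scalar $\Gamma$, the constant $\pi-2$ in Theorem 4.3(a) is therefore replaced by
$$\frac2{d_1}\sum_{i,j}t_{ij}\,(\arcsin t_{ij}-t_{ij}).$$
For a direct sum of planar frames of three equiangular vectors, this is $4\pi/3-3$. For $L$ stacked copies of $I/\sqrt L$, it is $L(\pi-2)$, which cancels the whole benefit of being tall.

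**Row scales cannot be dropped.** Take $s_i=1$, $r=d_2$ even, and any quantizer with $b>0$. Let $U$ be the direct sum of $I_{r/2}$ and a stack of $L$ copies of $I_{r/2}/\sqrt L$. Then $M=I\oplus\sqrt L\,I$ and $\Gamma=b^2M^2$.

If $\Lambda>-1/2$, some $R$ in (3) satisfies both $R^{-1}\preceq(2a+1)M$ and $\operatorname{tr}(R\Gamma)/r\le2a+1$. Together these force $b^2\sqrt L\le2(2a+1)^2$. Hence the margin is negative whp for large fixed $L$.

## 6 Conclusion

For a Haar polar factor, OLion descends uniformly over compatible gradients when $d_1d_2/r^2$ exceeds $\pi-2$, and fails to do so below that value. The square case fails narrowly, because $\pi>3$.

These results concern one step with the exact polar factor. The ascent gradient is chosen after $Q$, and we do not claim that training encounters it. Nor do we claim that polar factors along a trajectory satisfy Assumption 4.1. The critical case $\gamma=\pi-2$ remains open, as does removing the bound on $\|M\|$ from Theorem 4.3(b).

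## Appendix A: A Random Matrix Model

### A.1 Model and main claim

Let $m\to\infty$, with $p\le m$ and $n\le m^{O(1)}$. The deterministic data are:

- unit vectors $e_1,\dots,e_n\in\mathbb R^m$ and weights $\omega_i\ge0$ with $\sum_i\omega_ie_ie_i^\top\preceq I$, so that $\sum_i\omega_i\le m$;
- matrices $B\in\mathbb R^{p\times n}$ and $Z\in\mathbb R^{p\times m}$ of norm at most one;
- a symmetric $p\times p$ matrix $H_0$ of bounded norm.

Let $o_1,\dots,o_m$ be the columns of a Haar orthogonal matrix, and let $h,K$ be as in Section 3. Put $t_{ij}=\langle e_i,e_j\rangle$ and
$$x_k=Zo_k,\qquad y_k=B\Big(\sqrt{\omega_i/m}\;h\big(\sqrt m\langle e_i,o_k\rangle\big)\Big)_{i\le n},$$
$$H=H_0+\sum_{k=1}^m(x_ky_k^\top+y_kx_k^\top).$$
Define $\Sigma=ZZ^\top$, $\Gamma=B[\sqrt{\omega_i\omega_j}K(t_{ij})]B^\top$, and
$$\mathcal S(R)=\frac{\operatorname{tr}(R\Gamma)\Sigma+\operatorname{tr}(R\Sigma)\Gamma}m,\qquad F(R)=H_0-R^{-1}-\mathcal S(R),\qquad \lambda_*=\sup_{R\succ0}\lambda_{\min}F(R).$$

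**Theorem A.1.** $\lambda_{\min}(H)-\lambda_*\to0$ *in probability.*

We record two elementary facts.

First, a Schur product with a correlation matrix does not increase the operator norm. Therefore
$$0\preceq[\sqrt{\omega_i\omega_j}\,t_{ij}^q]\preceq I\qquad(q=1,2,\dots).\tag{5}$$
The Hermite expansion gives $K(t)=\sum_{q\ge3}\hat h_q^2t^q$, so $0\preceq\Gamma\preceq b^2I$. In particular, $\lambda_*=O(1)$.

Second, replacing $R$ by $(R^{-1}+\eta)^{-1}$ lowers $F(R)$ by at most $\eta$, since $\mathcal S$ preserves order. At a cost of $\eta$, the supremum can thus be restricted to $\|R\|\le1/\eta$. It follows that $o(1)$ changes of $H_0$ and of $\Gamma\succeq0$ in norm change $\lambda_*$ by $o(1)$.

### A.2 Conventions and tools

The symbol $\tilde O$ hides powers of $\log m$. "W.o.p." means with probability $1-O(m^{-A})$ for every fixed $A$. Constants may depend on a fixed parameter $\eta$ unless stated otherwise.

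Let $\mathcal F_k=\sigma(o_1,\dots,o_k)$, with conditional expectation $\mathbb E_k$. Let $P_k$ project onto the span of $o_{k+1},\dots,o_m$. We reveal columns only up to
$$m'=m-\lceil m/\log^2m\rceil .$$
Given $\mathcal F_{k-1}$, the vector $o_k$ is uniform on the unit sphere of a space of dimension $d=m-k+1$. We use three standard results.

**(T1) Concentration on the sphere.** For $k\le m'$, a 1-Lipschitz function of $o_k$ is conditionally w.o.p. within $\tilde O(m^{-1/2})$ of its conditional mean. If it is nonnegative, the same holds for its root mean square.

**(T2) The Funk–Hecke and Laplace formulas** [18]. Let $o$ be uniform on $S^{d-1}$, and let $e,e'$ be unit vectors with inner product $t$. Then
$$\mathbb E\,\psi(\langle e,o\rangle)\psi'(\langle e',o\rangle)=\sum_q\hat\psi_q\hat\psi'_q\,\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,w\big)^q .$$
Here the hats denote orthonormal Gegenbauer coefficients, and $w$ is a coordinate of a uniform point of $S^{d-2}$. The terms with $q\ge3$ therefore total at most $C\|\psi\|_2\|\psi'\|_2(|t|+d^{-1/2})^3$ in absolute value.

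**(T3) Matrix Freedman** [17]. Let $Y_k$ be symmetric $p\times p$ martingale differences with $Y_k\preceq\theta$ and $\|\sum\mathbb E_{k-1}Y_k^2\|\le v$. Then
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum Y_k\big)\ge t\Big)\le p\exp\Big(-\frac{t^2}{2v+2\theta t/3}\Big).$$
Apply this to $w_kw_k^\top-\mathbb E_{k-1}w_kw_k^\top$. If adapted vectors satisfy $|w_k|^2\le\theta$ and $\|\sum\mathbb E_{k-1}w_kw_k^\top\|\le\theta\log m$, then the matrix $[w_k]$ with these columns has $\|[w_k]\|^2=O(\theta\log m)$ whp.

### A.3 Smoothing the columns

**Lemma A.2.** *There are a deterministic $\tilde\Gamma\succeq0$ with $\|\tilde\Gamma-\Gamma\|\to0$, adapted vectors $\tilde y_k$, and events $\mathcal A_{k-1}\in\mathcal F_{k-1}$ holding w.o.p., with the following properties for $k\le m'$.*

1. *On $\mathcal A_{k-1}$, the vector $\tilde y_k$ is an odd, $\tilde O(1)$-Lipschitz function of $o_k$, and $|\tilde y_k|\le C$.*
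2. *On $\mathcal A_{k-1}$, we have $\mathbb E_{k-1}x_k\tilde y_k^\top=0$ and $\|m\,\mathbb E_{k-1}\tilde y_k\tilde y_k^\top-\tilde\Gamma\|=\tilde O(m^{-1/12})$.*
3. *Whp, $\|[y_k-\tilde y_k]_{k\le m'}\|=o(1)$ and $\|[y_k]_{k\le m}\|^2\le C\log m$.*

*Proof.* **Step 1: Construction.** Write $P=P_{k-1}$. Let $\mathcal A_{k-1}$ be the event that
$$\tfrac md\langle Pe_i,Pe_j\rangle=t_{ij}+\tilde O(m^{-1/2})\quad\text{for all }i,j.$$
It holds w.o.p., by concentration for a random projection, polarization and a union bound. We work on this event, conditionally on $\mathcal F_{k-1}$.

Put $\xi_i=\sqrt m\langle e_i,o_k\rangle$. Represent $o_k$ as a normalized Gaussian vector in the range of $P$. Then $(\xi_i,\xi_j)$ is within $O(d^{-1/2})$ in $L^2$ of a Gaussian pair whose covariance is within $\tilde O(m^{-1/2})$ of that of $(g,g_{t_{ij}})$. Comparing square roots of the covariances, we can couple $(\xi_i,\xi_j)$ to $(g,g_{t_{ij}})$ with $L^2$ error $\tilde O(m^{-1/4})$.

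Let $\delta=\log^{-2}m$. Interpolate linearly across the $\delta$-neighborhoods of the jumps of $h$ to obtain an odd $O(1/\delta)$-Lipschitz function $h_\delta$. Then $|h-h_\delta|\le\chi$ for an $O(1/\delta)$-Lipschitz function $\chi$ with $\mathbb E\chi(g)^2=O(\delta)$. Set
$$c=\mathbb E\,gh_\delta(g)=O(\sqrt\delta),\qquad c_i=\frac{\mathbb E_{k-1}\xi_ih_\delta(\xi_i)}{\mathbb E_{k-1}\xi_i^2}=c+\tilde O(m^{-1/4}).$$
Define $\tilde y_k$ like $y_k$, with $\psi_i(\xi_i)=h_\delta(\xi_i)-c_i\xi_i$ in place of $h(\xi_i)$. Define $\tilde K$ and $\tilde\Gamma$ from the function $h_\delta(x)-cx$.

By (5), $\|\tilde\Gamma-\Gamma\|=O(\sqrt\delta)$. Claim 1 follows from $\sum\omega_ie_ie_i^\top\preceq I$ and $|\psi_i(x)|\le C(1+|x|)$.

**Step 2: Covariances.** By rotational symmetry, $\mathbb E_{k-1}o_k\psi_i(\xi_i)$ is parallel to $Pe_i$. It vanishes by the choice of $c_i$. This gives $\mathbb E_{k-1}x_k\tilde y_k^\top=0$.

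Put $\sigma_{ij}=(t_{ij}^2+1/m)^{1/2}$, and consider the difference
$$\mathbb E_{k-1}\psi_i(\xi_i)\psi_j(\xi_j)-\tilde K(t_{ij}).$$
It is $\tilde O(m^{-1/4})$ by the coupling. It is also $\tilde O(\sigma_{ij}^3)$, by (T2) and the Hermite expansion, because only degrees $q\ge3$ occur. Hence it is $\tilde O(m^{-1/12})\sigma_{ij}^2$.

The nonnegative matrix $[\sqrt{\omega_i\omega_j}\sigma_{ij}^2]$ has norm at most 2 by (5). Entrywise domination proves claim 2.

**Step 3: Operator norms.** The unit vectors $e_i'=Pe_i/|Pe_i|$ satisfy $\sum\omega_ie_i'e_i'^\top\preceq2m/d$. If $\phi_i$ are odd functions with $\mathbb E_{k-1}\phi_i(\xi_i)^2\le\theta$, then the vector $(\sqrt{\omega_i/m}\,\phi_i(\xi_i))_i$ has covariance of norm $O(\theta/d)$. Indeed, the degree-one term in (T2) has norm at most $2\theta/d$. The other terms are dominated entrywise by
$$C\theta m^{-1}\sqrt{\omega_i\omega_j}\,\big(\langle e_i',e_j'\rangle^2+1/d\big).$$

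For $\phi_i=h-\psi_i$, the coupling gives $\theta=O(\delta)$. Moreover,
$$|y_k-\tilde y_k|\le\Big(\frac1m\sum_i\omega_i\chi(\xi_i)^2\Big)^{1/2}+\max_i|c_i|=O(\sqrt\delta)$$
w.o.p., by (T1). Truncate to these events and apply (T3), using $\sum_{k\le m'}1/d\le\log m$. This gives $\|[y_k-\tilde y_k]_{k\le m'}\|^2=O(\delta\log m)=o(1)$.

The same argument with $\phi_i=h$ and $\theta=O(1)$ bounds $[y_k]_{k\le m'}$. Exchangeability bounds the remaining columns. ∎

## Appendix B: Proof of Theorem A.1

By the continuity noted in A.1, we may replace $\Gamma$ by $\tilde\Gamma$ in $\mathcal S$, $F$ and $\lambda_*$. We do so, and write $\Gamma$ for $\tilde\Gamma$ throughout this appendix.

For bounded deterministic parameters $\rho_*,\zeta_*\ge0$, define the adapted matrices
$$A_k=H_0+\sum_{j\le k}(x_j\tilde y_j^\top+\tilde y_jx_j^\top)-\rho_*ZP_kZ^\top-\Big(1-\frac km\Big)\zeta_*\Gamma .$$
The last two terms stand in for the columns not yet revealed. Each $A_k$ decreases as either parameter increases.

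Put $\Sigma_k=ZP_kZ^\top/(m-k)$, so that $\mathbb E_{k-1}x_kx_k^\top=\Sigma_{k-1}$. Define
$$\rho(R)=\operatorname{tr}(R\Gamma)/m,\qquad\zeta_k(R)=\operatorname{tr}(R\Sigma_k).$$

### B.1 One update

**Lemma B.1.** *Fix $k\le m'$, work on $\mathcal A_{k-1}$, and write $x=x_k$, $y=\tilde y_k$. Let $R\succ0$ be $\mathcal F_{k-1}$-measurable with $\operatorname{tr}R^2\le m\log m$. Suppose that $\rho=\rho(R)$ and $\zeta=\zeta_{k-1}(R)$ are bounded by a constant, and that $e=\rho_*-\rho$ satisfies $\zeta e\ge-1/2$. Set*
$$N=(\zeta_*-\zeta)Ryy^\top R+\frac e{1+\zeta e}R(x-\zeta y)(x-\zeta y)^\top R .$$
*Then w.o.p. $R^{-1}+A_k-A_{k-1}\succ0$, and its inverse $R^+$ satisfies*
$$\operatorname{tr}(R^+T_k)=\operatorname{tr}(RT_{k-1})-\operatorname{tr}(NT_k)+\alpha_k+\tilde O(m^{-13/12})\tag{6}$$
*for each of the three sequences $T_k=I/m$, $\Gamma/m$ and $\Sigma_k$. In each case, $\mathbb E_{k-1}\alpha_k=0$ and $\mathbb E_{k-1}\alpha_k^2=\tilde O(m^{-2})$.*

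*Proof.* We have $\|R\|=\tilde O(m^{1/2})$ and $\operatorname{tr}R=\tilde O(m)$. Apply (T1) to $|R^{1/2}v|$ and $|Rv|$ for $v=x$, $y$ and $x+y$. With $W=[x\ \ y]$, Lemma A.2 gives, w.o.p.,
$$W^\top RW=\operatorname{diag}(\zeta,\rho)+\tilde O(m^{-1/12}),\qquad\|RW\|=\tilde O(1).\tag{7}$$

The increment is
$$A_k-A_{k-1}=W\Omega W^\top+\zeta_*\Gamma/m,\qquad \Omega=\begin{pmatrix}\rho_*&1\\1&0\end{pmatrix}.$$
For $0\le s\le1$,
$$-\det(\Omega^{-1}+sW^\top RW)=1+s\zeta(\rho_*-s\rho)+o(1)\ge\tfrac13 .$$
So $R^{-1}+sW\Omega W^\top$ is never singular along this path, and it stays positive definite. Adding $\zeta_*\Gamma/m$ preserves positivity.

Let $R'=(R^{-1}+W\Omega W^\top)^{-1}$. Woodbury's identity gives $R'=R-RWJW^\top R$, where
$$J=(\Omega^{-1}+W^\top RW)^{-1}=\begin{pmatrix}0&1\\1&-\zeta\end{pmatrix}+\frac e{1+\zeta e}\begin{pmatrix}1&-\zeta\\-\zeta&\zeta^2\end{pmatrix}+\tilde O(m^{-1/12}).\tag{8}$$
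Also,
$$R^+=R'-(\zeta_*/m)R'\Gamma R^+.\tag{9}$$

By (7)–(9) and $R^+\preceq R'$, both $R'$ and $R^+$ are within $\tilde O(1)$ of $R$ in Frobenius norm. Replacing them by $R$ in the last term of (9) costs $\tilde O(m^{-1/2})$ in nuclear norm. Then replacing $\Gamma/m$ by $\mathbb E_{k-1}yy^\top$ costs $\tilde O(m^{-1/12})$. Therefore
$$R^+=R-N+Y+\mathrm{Err},\qquad\|\mathrm{Err}\|_*=\tilde O(m^{-1/12}),$$
where
$$Y=R\big[\zeta_*(yy^\top-\mathbb E_{k-1}yy^\top)-xy^\top-yx^\top\big]R .$$
The matrix $Y$ is conditionally centered. Its nuclear norm is $\tilde O(1)$ w.o.p. and is always polynomially bounded. This proves (6) for the two constant sequences, with $\alpha_k=\operatorname{tr}(YT_k)$.

For the third sequence, use $\|\Sigma_k\|\le1/(m-k)$ and
$$\Sigma_k=\Sigma_{k-1}+\frac{\Sigma_{k-1}-xx^\top}{m-k}.$$
Take $\alpha_k=\operatorname{tr}(Y\Sigma_{k-1})+(\zeta-x^\top Rx)/(m-k)$. The only additional term is
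$$\frac{\operatorname{tr}(Y\Sigma_{k-1})-x^\top Yx}{m-k}.$$
It is $\tilde O(m^{-13/12})$, because $x^\top Ry=\tilde O(m^{-1/12})$ by (7). ∎

When we iterate this lemma, we stop if one of its hypotheses or w.o.p. events fails. By Doob's inequality, all partial sums of the stopped $\alpha_k$ are $\tilde O(m^{-1/2})$ whp.

### B.2 The barrier

**Lemma B.2.** *Let $\bar R\succ0$ be deterministic, with $\|\bar R\|=O(1)$ and $F(\bar R)\succeq\lambda$. If $\rho_*\le\rho(\bar R)$ and $\zeta_*\le\zeta_0(\bar R)$, then*
$$\min_{k\le m'}\lambda_{\min}(A_k)\ge\lambda-o(1).$$

*Proof.* Fix $\eta>0$. By monotonicity, we may increase the parameters to $\rho_*=\rho(\bar R)+\eta$ and $\zeta_*=\zeta_0(\bar R)+\eta$. With $\lambda'=\lambda-(1+\|\Gamma\|)\eta$, we then have $A_0-\lambda'\succeq\bar R^{-1}$. Define
$$R_k=(A_k-\lambda'+\beta_1+\dots+\beta_k)^{-1}.$$
Here $R_k$ is obtained from $R_{k-1}$ by first forming $R^+$, and then adding the least shift $\beta_k\ge0$ that makes $\operatorname{tr}R_k^2\le m\log m$. Differentiating the trace in the shift shows that
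$$R_k\preceq R^+,\qquad \operatorname{tr}R^+-\operatorname{tr}R_k\ge\beta_k\,m\log m .$$

Stop also if $\rho(R_k)>\rho_*$ or $\zeta_k(R_k)>\zeta_*$. In every step taken, $N\succeq0$. Since $R_0\preceq\bar R$, summing (6) gives whp
$$\rho(R_k)\le\rho_*-\eta+o(1),\qquad\zeta_k(R_k)\le\zeta_*-\eta+o(1),$$
up to and including the stopping time. So whp the process reaches $m'$.

Summing (6) with $T_k=I/m$ gives
$$0\le\operatorname{tr}(R_{m'})/m\le O(1)-\log m\sum_k\beta_k .$$
Thus the total shift is $o(1)$, and $A_k\succeq\lambda'-o(1)$ for all $k\le m'$. Let $\eta\to0$. ∎

### B.3 Completing the proof

**Step 1: The unrevealed columns.** Let $w$ be a bounded vector that is a measurable function of $H$. We claim that
$$|(H-A_{m'})w|\to0.\tag{10}$$
By Lemma A.2, $H-A_{m'}$ differs by $o(1)$ in norm from
$$\sum_{k>m'}(x_ky_k^\top+y_kx_k^\top+\rho_*x_kx_k^\top).$$
Both $H$ and the event $\mathcal E=\{\|[y_k]_{k\le m}\|^2\le C\log m\}$ are invariant under permutations of the $o_k$. Since $\|[x_k]\|\le1$, exchangeability gives
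$$\mathbb E\sum_{k>m'}\langle x_k,w\rangle^2=O(\log^{-2}m),\qquad\mathbb E\,\mathbf 1_{\mathcal E}\sum_{k>m'}\langle y_k,w\rangle^2=O(\log^{-1}m).$$
These bounds, with the norm bounds on $[x_k]$ and $[y_k]$, imply (10).

**Step 2: The lower bound.** For $\eta>0$, choose a bounded $\bar R$ with $F(\bar R)\succeq\lambda_*-\eta/2$. Apply Lemma B.2, and take $w$ in (10) to be a bottom unit eigenvector of $H$. As $\eta$ is arbitrary,
$$\lambda_{\min}(H)\ge\lambda_*-o(1).$$

**Step 3: The resolvent below $\lambda_*$.** Keep $\eta$ and $\bar R$, and let $\lambda\in\{\lambda_*-\eta,\lambda_*-2\eta\}$. The map $R\mapsto(H_0-\lambda-\mathcal S(R))^{-1}$ preserves order and maps $\{0\preceq R\preceq\bar R\}$ into itself. Iterating from zero gives a fixed point $R(\lambda)$, with
$$0\prec R(\lambda)\preceq\bar R,\qquad F(R(\lambda))=\lambda .$$
We show that for every deterministic unit vector $v$,
$$v^\top(H-\lambda)^{-1}v=v^\top R(\lambda)v+o(1).\tag{11}$$

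Take $\rho_*=\rho(R(\lambda))$, $\zeta_*=\zeta_0(R(\lambda))$ and $R_k=(A_k-\lambda)^{-1}$, so that $R_0=R(\lambda)$. By Lemma B.2, whp $0\prec R_k\preceq4/\eta$ for all $k\le m'$. Set
$$\epsilon_k=|\rho(R_k)-\rho_*|+|\zeta_k(R_k)-\zeta_*|.$$
Stop if the bound on $R_k$ fails or if $\epsilon_k$ exceeds a small constant. Before then, $\|N\|_*\le C\epsilon_{k-1}$. Since $\epsilon_0=0$, (6) gives whp
$$\epsilon_k\le\tilde O(m^{-1/12})+C\sum_{j\le k}\frac{\epsilon_{j-1}}{m-j}.$$
We have $\sum_{j\le m'}(m-j)^{-1}=O(\log\log m)$, so Gronwall's inequality yields $\epsilon_k=\tilde O(m^{-1/12})$. In particular, whp there is no stopping.

Now test the update from $R=R_{k-1}$ against $v$. By (T1) and oddness, $|W^\top Rv|=\tilde O(m^{-1/2})$ w.o.p. Hence $|(R'-R)v|$ and $|(R^+-R)v|$ are $\tilde O(m^{-1/2})$, and $v^\top Nv=\tilde O(m^{-13/12})$. Equations (8) and (9), with Lemma A.2, give
$$v^\top(R_k-R_{k-1})v=v^\top Yv+\tilde O(m^{-13/12}).$$
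The terms $v^\top Yv$ are conditionally centered, with conditional variance $\tilde O(m^{-2})$. Summing gives $v^\top R_{m'}v=v^\top R(\lambda)v+o(1)$.

By Step 2, $w=(H-\lambda)^{-1}v$ has norm at most $2/\eta$ whp. Set $w=0$ otherwise. The resolvent identity and (10) now prove (11).

**Step 4: The upper bound.** Suppose that for some $\theta>0$, along a subsequence,
$$\mathbb P\big(\lambda_{\min}(H)\ge\lambda_*+\theta\big)\ge\theta .$$
On this event, the resolvents of $H$ at $\lambda_1=\lambda_*-\eta$ and $\lambda_2=\lambda_*-2\eta$ differ in norm by at most $\eta/\theta^2$. Apply (11) to a vector attaining the norm of the deterministic matrix $\Delta=R(\lambda_1)-R(\lambda_2)$. For large $m$, this gives $\|\Delta\|\le2\eta/\theta^2$.

We also have $R(\lambda_1)^{-1}\preceq H_0-\lambda_1\preceq C_0$, with $C_0$ independent of $\eta\le1$. For small $\eta$, the matrices $R(\lambda_1)+t\Delta$ with $-1\le t\le2$ are therefore at least $1/(2C_0)$. On this interval, the function $t\mapsto F(R(\lambda_1)+t\Delta)$ has second derivative of norm $O(\eta^2/\theta^4)$, with a constant independent of $\eta$.

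Its values at $t=-1$ and $t=0$ are $\lambda_*-2\eta$ and $\lambda_*-\eta$. Extrapolating to $t=2$ gives
$$F(R(\lambda_1)+2\Delta)\succeq\lambda_*+\eta-O(\eta^2/\theta^4).$$
For small $\eta$, this contradicts the definition of $\lambda_*$. ∎

## Appendix C: Proofs of the Descent Theorems

### C.1 Proof of Theorem 4.2

The quantities $\mu$, $\Lambda$ and $\|M\|$ all scale linearly when the $s_i$ are multiplied by a common factor. We may therefore assume $\|M\|=1$.

In Theorem A.1, take
$$m=d_2,\quad p=r,\quad n=d_1,\quad e_i=(\hat u_i,0),\quad\omega_i=s_i\ell_i,\quad Z=[I_r\ \ 0],\quad H_0=2aM .$$
Let $B$ have columns $\sqrt{\omega_i}\,\hat u_i$, so that $BB^\top=M$. Realize $V^\top$ as $[x_1,\dots,x_m]$. Splitting $\varphi(x)=ax+h(x)$ gives
$$U^\top DV/\sqrt m=aM+\sum_ky_kx_k^\top .$$
The two definitions of $\Gamma$ agree, and $\lambda_*=2\Lambda$. The claim follows from (1). ∎

### C.2 Proofs of Theorems 4.3(a) and 4.4

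In Theorem 4.3(a), the dimensions $d_1,d_2,r$ are comparable. By concentration, whp $\ell_i^2=r/d_1+\tilde O(r^{-1/2})$ for all $i$, and $t_{ij}=\tilde O(r^{-1/2})$ for all $i\ne j$. Since $|K(t)|\le b^2|t|^3$, we obtain
$$M=\sqrt{d_1/r}\,I+o(1),\qquad\Gamma=b^2I+o(1)$$
in norm. Condition on $U$, and apply Theorem 4.2, the continuity of $\lambda_*$, and (4). The identity $2b^2/a^2=\pi-2$ gives the stated limit.

In Theorem 4.4, we have $M=I$, and $\Gamma\preceq b^2I$ by (5). Equality holds when $U=I_r$. Since (3) decreases with $\Gamma$, formula (4) gives $\Lambda\ge a-b\sqrt{2r/d_2}$, again with equality for $U=I_r$. Finally, $r\le d_2$ and $\mathbb E\varphi(g)^2=a^2+b^2$. ∎

### C.3 Proof of Theorem 4.3(b)

Write $\tau=r^{-1}\operatorname{tr}$, $L=\operatorname{diag}(\ell_i)$ and $\bar\ell=\sqrt{r/d_1}$. Eventually $d_1/r\le\pi-2$, so $\bar\ell>0.935$. Put
$$\Gamma=b^2(I+E),\qquad\epsilon=\tau(E),\qquad z=2+\epsilon .$$

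**Step 1: Reduction to a trace inequality.** Take the normalized trace in (3), and use $\tau(R^{-1})+\tau(RX)\ge2\tau(X^{1/2})$ for $X\succeq0$. This gives
$$\Lambda\le a\,\tau(M)-b\sqrt{r/d_2}\;\tau\big((z+E)^{1/2}\big).$$
We have $\bar\mu=a\sqrt{d_2}\,\tau(M)$ and $M=U^\top L^{-1}U\succeq I$. By Theorem 4.2, it therefore suffices to prove
$$\tau\big((z+E)^{1/2}\big)\ge\sqrt2\,\bar\ell\,\tau(M).\tag{12}$$

**Step 2: Two constraints on the frame.** First, $M^2\preceq U^\top L^{-2}U$, and the latter matrix has trace $d_1$. So $\bar\ell^2\tau(M^2)\le1$, which implies
$$\tau(M)\le\tfrac32,\qquad\tfrac12\tau\big((\bar\ell M-I)^2\big)\le1-\bar\ell\,\tau(M).\tag{13}$$

Second, $E=U^\top K^0U$, where $K^0$ is the off-diagonal part of $[K(t_{ij})/b^2]$. Each $K^0_{ij}$ lies between $0$ and $t_{ij}$. Put $\hat E=M^{-1/2}EM^{-1/2}$. Since $L^{-1/2}UM^{-1/2}$ is an isometry,
$$\tau(\hat E^2)\le\frac1r\sum_{i,j}\ell_i\ell_j(K^0_{ij})^2\le\frac1r\sum_{i,j}\ell_i\ell_jt_{ij}K^0_{ij}=\epsilon.\tag{14}$$
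In particular, $\epsilon\ge0$.

**Step 3: Damping the large eigenvalues of $M$.** Define
$$X=(M-\sqrt2)_+,\qquad N=XM^{-1},\qquad T=(I-N)^{1/2},\qquad E'=TET,$$
and put $v=\tau(X^2)^{1/2}$ and $\nu=\tau(N+N^2)/2$. Then $T^2M\preceq\sqrt2$ and $0\preceq N\preceq I$. By (14),
$$\tau(E'^2)\le2\epsilon,\qquad\tau\big((I+2N)E'\big)=\epsilon+\tau\big((I-2N)X\hat E\big)\ge\epsilon-v\sqrt\epsilon .$$

Conjugation by the contraction $T$ cannot increase the trace of a square root. Also, $T(z+E)T=z(I+E'/z-N)$. Apply the inequality $\sqrt{1+t}\ge1+(t-t^2)/2$, valid for $t\ge-1$, to the matrix $E'/z-N$. Using $z\ge2$, we get
$$\tau\big((z+E)^{1/2}\big)\ge\sqrt z\,(1-\nu)-\frac{v\sqrt\epsilon}{2\sqrt z}.$$
We have $\nu\le\tau(M)-1\le1/2$ and $\sqrt z\ge\sqrt2+\epsilon/(2\sqrt z)$. The right side is therefore at least
$$\sqrt2(1-\nu)+\frac{\epsilon/2-v\sqrt\epsilon}{2\sqrt z}\ \ge\ \sqrt2\Big(1-\nu-\frac{v^2}8\Big).$$

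**Step 4: Conclusion.** Since $N\preceq X/\sqrt2$,
$$\nu+v^2/8\le\tau(0.36X+0.375X^2).$$
For an eigenvalue $\sqrt2+x$ of $M$ with $x>0$,
$$0.36x+0.375x^2\le\tfrac12(0.32+0.93x)^2\le\tfrac12\big(\bar\ell(\sqrt2+x)-1\big)^2 .$$
The first inequality holds because the difference of the two sides is a quadratic with positive leading coefficient and negative discriminant. By (13), it follows that $\nu+v^2/8\le1-\bar\ell\,\tau(M)$. Together with Step 3, this proves (12). ∎
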